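# The Exact Error–Communication Curve for Event-Triggered Distributed Estimation with Many Weak Sensors, and the Networks That Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered filters allow a sensor network to trade accuracy for fewer transmissions. We determine the best possible trade-off for a controllable and collectively observable linear plant in continuous time with white noise, in the limit where a fixed amount of sensing information is spread over many nodes. Broadcasts to neighbors are instantaneous and unrestricted in content, and only their number is counted. At every communication frequency, the optimal mean-square error on the complete graph converges to a variational formula built from a linear kernel and a single-sensor stopping problem. Local triggers, summation and linear fusion approach this value. Connected multi-hop networks reach the same limit if and only if some connected set with a vanishing fraction of the nodes is adjacent to almost all nodes. On such networks, optimal event triggering is strictly better than optimal time triggering at every frequency, and we compute the high-frequency gain in closed form.

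## 1. Introduction

In distributed state estimation, a network of sensors observes a dynamical system, and every node reconstructs the state from its own measurements and the messages of its neighbors. With unlimited communication, all nodes could run the centralized Kalman–Bucy filter. Transmissions consume energy and channel time, however, so nodes are often made to transmit only when a local condition is met.

Perez-Salesa et al. (2023) proposed such a scheme for noisy continuous-time plants. Their nodes average the measurements by event-triggered consensus and pass the result to a Kalman–Bucy filter. They bound the consensus error in terms of the algebraic connectivity, under an assumption on the derivatives of the measurements, and they obtain by simulation a curve of estimation error against communication frequency. They also note that their filter disregards the error caused by the events. Three questions follow. What is the lowest curve that any protocol can achieve? Is anything lost by averaging local signals and then estimating linearly? Which property of the graph matters?

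Earlier work answers related questions. Many event-triggered distributed filters come with stability or performance guarantees for a chosen architecture (Trimpe, 2017; Battistelli et al., 2018; Yan et al., 2022). For one sensor observing a Wiener process, thresholds improve on periodic sampling by a factor of three (Åström and Bernhardsson, 2002). Optimal single-sensor rules are known for a class of scalar Markov processes (Rabi et al., 2012; Guo and Kostina, 2021) and for multidimensional integrators (Henningsson, 2012). With several sensors, Fellouris (2012) proves asymptotic optimality for a constant parameter. Meister et al. (2024) show that a natural event rule for consensus becomes worse than periodic sampling in large networks. To our knowledge, the optimal curve for a dynamic state observed by many noisy sensors has not been determined.

We answer the three questions for linear Gaussian plants, with ideal broadcasts, as the number of sensors grows at fixed total information.

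1. We identify a curve $D(f)$ that bounds, up to $O(1/N)$, the error of every causal protocol with $N$ nodes and frequency $f$ per node. Protocols may be nonlinear and interactive, and they may use timing and silence.
2. The curve is attained in the limit exactly on the graphs that have a vanishing connected backbone, and linear fusion of local statistics suffices. Connected graphs of growing minimum degree qualify, however small their algebraic connectivity. Bounded-degree expanders do not.
3. The curve lies strictly below the optimal time-triggered curve at every $f$, and we give the leading term of both as $f\to\infty$.

Several of our tools have precedents. The lower bound is a Bayesian Cramér–Rao argument on path space, in the spirit of Bobrovsky and Zakai (1975). It is combined with the product structure of transcripts, as Barnes et al. (2020) do for static estimation under bit constraints. Reducing a large network to a mixture of single-sensor rules goes back to Tsitsiklis (1988) in detection. The necessity proof adapts the swapping argument of van den Berg (1993), and the treatment of silence in Lemma 4 adapts the rearrangement argument of Hajek et al. (2008). Connected dominating sets are standard routing backbones (Das and Bharghavan, 1997).

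### 1.1 Notation

The Euclidean or Frobenius norm is $|\cdot|$, and $\operatorname{Var}$ is the trace of a (conditional) covariance matrix. Wiener processes are standard, and stopping times refer to natural filtrations. For a set of nodes $S$, the set $\mathcal N[S]$ consists of $S$ and its neighbors.

## 2. Problem Statement

The plant is

$$dx=Ax\,dt+B\,dw,\qquad x(t)\in\mathbb R^n, \tag{1}$$

with $x(0)$ Gaussian. The sensors are the nodes of a connected undirected graph $\mathcal G$ on $\{1,\dots,N\}$. Node $i$ observes

$$dy_i=N^{-1/2}C_ix\,dt+dv_i,\qquad y_i(0)=0. \tag{2}$$

The Wiener processes $w,v_1,\dots,v_N$ and the state $x(0)$ are independent. The matrices $C_i$ take finitely many values, called *types*, which may be placed arbitrarily on the graph. The fraction of nodes of each type does not depend on $N$, and hence neither does

$$Z=\frac1N\sum_i C_i^\top C_i .$$

Any single network with independent nonsingular white measurement noises has the form (2) after rescaling. The factor $N^{-1/2}$ only specifies how the limit $N\to\infty$ is taken.

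**Assumption 1.** The pair $(A,B)$ is controllable and the pair $(A,Z)$ is observable.

The plant may be unstable. The centralized steady-state error is $\operatorname{tr}P$, where $P>0$ solves

$$AP+PA^\top+BB^\top-PZP=0, \tag{3}$$

and $F=A-PZ$ is Hurwitz.

A *protocol* works as follows. The nodes share a clock and an independent random seed $\rho$. The *record* of a node lists, in order, the times, senders and contents of the messages that it has sent or heard. From $\rho$ and its record, node $i$ selects a stopping time $\sigma_i\le\infty$ of $y_i$, no earlier than its last entry. It also selects a message, which is a function of $y_i$ stopped at $\sigma_i$, with values in a standard Borel space.

The node with the smallest $\sigma_i$ broadcasts to its neighbors, with ties broken by index. These nodes and the sender update their records, and the procedure repeats. Relaying is thus instantaneous, but every broadcast counts. The estimate $\hat x_i(t)$ depends on $t$, $\rho$, the current record and $y_i|_{[0,t]}$. All maps are Borel, and the number $\nu(t)$ of broadcasts in $[0,t]$ has finite mean. A protocol is *time-triggered* if the times and senders of its broadcasts depend only on $\rho$.

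The error and the frequency of communication are

$$\mathcal E=\limsup_{H\to\infty}\frac1{NH}\sum_i\int_0^H\mathbb E|x-\hat x_i|^2dt,\qquad \mathcal F=\limsup_{H\to\infty}\frac{\mathbb E\nu(H)}{NH}. \tag{4}$$

Our goal is to find $\mathcal E^*(\mathcal G,f)=\inf\{\mathcal E:\mathcal F\le f\}$ for $f>0$.

## 3. Estimation with Local Triggers and Linear Fusion

In the proposed scheme, each sensor applies a trigger to its own measurement residual. A small set of relays adds up one statistic per sensor, and a linear filter turns the sum into a state estimate.

### 3.1 Kernels and Local Triggers

A *kernel* is a pair $(K,U)$ of square-integrable matrix functions on $[0,\infty)$, with $K(s)\in\mathbb R^{n\times n}$ and $K'=-AK-BU$. We denote it by $K$ and set

$$\langle K,K_1\rangle=\int_0^\infty\operatorname{tr}(U^\top U_1+K^\top ZK_1)\,ds,\qquad \|K\|^2=\langle K,K\rangle .$$

Differentiating $e^{Fs}K(s)$ gives

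$$K(s)=\int_0^\infty e^{Fr}(BU+PZK)(s+r)\,dr. \tag{5}$$

Hence $\sup|K|$ and $\|K\|_{L^2}$ are bounded by a multiple of $\|K\|$, and the kernels form a Hilbert space $\mathbb H$. Since $K(s)\to0$ and $(A,B)$ is controllable, compactly supported kernels are dense.

The Kalman–Bucy kernel is $K_*(s)=Pe^{F^\top s}$, with $U_*(s)=B^\top e^{F^\top s}$. By (5), $\langle K_*\Theta,K\rangle=\operatorname{tr}\Theta^\top K(0)$ for any constant matrix $\Theta$. In particular,

$$2\operatorname{tr}K(0)-\|K\|^2=\operatorname{tr}P-\|K-K_*\|^2. \tag{6}$$

Let $\langle\cdot,\cdot\rangle_T$ be the inner product in which the term containing $Z$ is integrated only over $[T,\infty)$. It gives an equivalent norm, because (5) bounds $K(T)$ and the differential equation then bounds $K$ on $[0,T]$.

Now let $v$ be a Wiener process in $\mathbb R^p$. For a locally square-integrable function $h$ with values in $\mathbb R^{p\times n}$, put

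$$X_t^h=\int_0^th(t-u)^\top dv(u).$$

A *trigger* $\pi$ of period $T_\pi$ is a sequence of stopping times $0=\tau_0\le\tau_1\le\cdots$ such that $\nu_\pi=\#\{j:\tau_j<T_\pi\}$ has finite mean. Let $\mathcal S_t$ be generated by the index and the time of the last event in $[0,t]$, together with the path of $v$ up to that event. The distortion and the rate of $\pi$ are

$$d_\pi(h)=\frac1{T_\pi}\int_0^{T_\pi}\mathbb E\operatorname{Var}(X_t^h\mid\mathcal S_t)\,dt,\qquad r_\pi=\frac{\mathbb E\nu_\pi}{T_\pi}. \tag{7}$$

A *design* $\mu$ assigns to each type a finitely supported distribution on triggers with $\mathbb E\nu_\pi^2<\infty$. Let $r_\mu$ and $d_\mu(K)$ be the averages of $r_\pi$ and $d_\pi(C_iK)$ over nodes and triggers, and let $T$ be the largest period used.

The mean distortion at node $i$ is a quadratic form in $h$. It is represented by a self-adjoint operator $0\le R_i\le I$ on $L^2[0,T]$, acting on each column of $h$. Therefore $\|K\|^2-d_\mu(K)\ge\|K\|_T^2$, and

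$$\Phi_\mu(K)=2\operatorname{tr}K(0)-\|K\|^2+d_\mu(K) \tag{8}$$

is continuous and strongly concave. For the rest of this section, let $K$ be its maximizer and put

$$\Gamma=\frac1N\sum_iC_i^\top(I-R_i)(C_iK)\quad\text{on }[0,T].$$

The optimality condition reads

$$\operatorname{tr}K_1(0)-\int_0^T\operatorname{tr}\Gamma^\top K_1\,ds=\langle K,K_1\rangle_T\qquad\text{for all }K_1\in\mathbb H, \tag{9}$$

and $\max\Phi_\mu=\|K\|^2-d_\mu(K)$.

### 3.2 Event-Triggered Aggregation of Measurements

Choose a connected set $\mathcal B$, the *backbone*. Call the nodes of $\mathcal N[\mathcal B]$ *covered*, and assign each of them to a backbone node equal or adjacent to it. Covered nodes share a predictor $\bar x$, defined in Section 3.3, and form the residuals

$$d\tilde y_i=dy_i-N^{-1/2}C_i\bar x\,dt.$$

Using the seed, each covered node independently draws a trigger $\pi$ from $\mu$ and a phase uniformly from $[0,T_\pi]$. Starting at that phase, it applies $\pi$ to the increments of $\tilde y_i$ on consecutive periods. At each event, including each restart, it broadcasts the unsent part of its measurements.

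For $t\ge T$, let $a$ be the time since the last restart of node $i$, and put $h=C_iK$. Its backbone node computes

$$\hat z_i(t)=\int_{t-T}^{t-a}h(t-u)^\top d\tilde y_i(u)+\mathbb E_0[X_a^h\mid\mathcal S_a]. \tag{10}$$

Here $\mathbb E_0$ treats $\tilde y_i$ as a Wiener process, and the last term is evaluated on the data of the current period.

### 3.3 Distributed State Estimation

Let $Z_N=N^{-1}\sum_{i\in\mathcal N[\mathcal B]}C_i^\top C_i$, and define the constant-gain filter

$$d\xi=(A-PZ_N)\xi\,dt+N^{-1/2}\sum_{i\in\mathcal N[\mathcal B]}PC_i^\top dy_i,\qquad \xi(t)=0\ \text{ for }t\le0.$$

At time $t$, all data older than $T$ have reached the backbone. Hence both $\xi(t-T)$ and

$$\hat z(t)=N^{-1/2}\sum_{i\in\mathcal N[\mathcal B]}\hat z_i(t)$$

are sums of vectors held by backbone nodes. At each $t\in\Delta\mathbb N$, the backbone adds them up along a spanning tree and sends the results back down. This *sweep* costs at most $2|\mathcal B|$ broadcasts and reaches all covered nodes.

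Put $x^t(u)=e^{A(u-t+T)}\xi(t-T)$, and use $\bar x=x^t$ on $[t,t+\Delta)$. At sweep times $t\ge T$, the covered nodes set

$$\hat x(t)=x^t(t)+\hat z(t)-\int_0^T\Gamma(s)^\top(x^t-\bar x)(t-s)\,ds. \tag{11}$$

At every $J$-th sweep, this estimate is also flooded to the remaining nodes, using at most $N$ broadcasts. All estimates start from zero and follow $\dot{\hat x}=A\hat x$ between updates.

## 4. Main Results

The single-sensor problem with price $\lambda>0$ per event is

$$\Lambda(h,\lambda)=\inf_\tau\frac{\lambda+\int_0^\infty\mathbb P(\tau>t)\operatorname{Var}(X_t^h\mid\tau>t)\,dt}{\mathbb E\tau}, \tag{12}$$

where $\tau$ ranges over bounded positive stopping times. Define

$$L(K,f)=\sup_{\lambda>0}\Big\{\frac1N\sum_i\Lambda(C_iK,\lambda)-\lambda f\Big\},$$

$$D(f)=\operatorname{tr}P+\sup_{K\in\mathbb H}\big\{L(K,f)-\|K-K_*\|^2\big\}. \tag{13}$$

These quantities depend on neither $N$ nor the graph. The graph enters through

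$$\beta(\mathcal G)=\min_{\mathcal B\text{ connected}}\frac{|\mathcal B|+N-|\mathcal N[\mathcal B]|}{N}. \tag{14}$$

**Theorem 1.** *Consider the model of Section 2 under Assumption 1, and let $f>0$. Then $D(f)<\infty$, and the following hold.*

*(a) For every $N$ and every connected graph, $\mathcal E^*(\mathcal G,f)\ge D(f)-c_f/N$, where $c_f$ depends on neither.*

*(b) For any sequence of connected graphs $\mathcal G_N$ with $N\to\infty$,*

$$\mathcal E^*(\mathcal G_N,f)\to D(f)\quad\Longleftrightarrow\quad\beta(\mathcal G_N)\to0 .$$

*In that case, the scheme of Section 3 comes arbitrarily close to $D(f)$.*

**Remark 1.** A graph of minimum degree $d$ has a dominating set of at most $N(1+\ln(d+1))/(d+1)$ nodes (Alon and Spencer, 2016, Theorem 1.2.2). In a connected graph, this set can be made connected by at most tripling its size. Thus $\beta\to0$ whenever the minimum degree diverges, even for a long chain of cliques. If the maximum degree is $d$, then $|\mathcal N[\mathcal B]|\le(d+1)|\mathcal B|$, so $\beta\ge1/(d+1)$.

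Let $\Lambda_{\rm tt}$, $L_{\rm tt}$ and $D_{\rm tt}$ be defined by (12)–(13) with deterministic $\tau$. Put $Q_i=C_iP^2C_i^\top$, and let $S_i\ge0$ solve

$$4S_i^2+2S_i\operatorname{tr}S_i=Q_i .$$

The solution exists and is unique: once $Q_i$ is diagonalized, each eigenvalue of $S_i$ is a continuous nonincreasing function of $\operatorname{tr}S_i$.

**Theorem 2.** *In the setting of Theorem 1, if $\beta(\mathcal G_N)\to0$, the optimal error of time-triggered protocols converges to $D_{\rm tt}(f)$. For every $f>0$,*

$$\operatorname{tr}P<D(f)<D_{\rm tt}(f).$$

*As $f\to\infty$, we have $D(f)-\operatorname{tr}P\sim\gamma^2/f$ and $D_{\rm tt}(f)-\operatorname{tr}P\sim\gamma_{\rm tt}^2/f$, where*

$$\gamma=\frac1N\sum_i\operatorname{tr}S_i,\qquad\gamma_{\rm tt}=\frac1N\sum_i\sqrt{\operatorname{tr}Q_i/2}.$$

*If every sensor has at most $p$ outputs, then $1+2/p\le\gamma_{\rm tt}^2/\gamma^2\le3$.*

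Theorem 1 follows from Lemma 2 and Propositions 1–3. Theorem 2 is proved in Section 4.5.

### 4.1 The Single-Sensor Problem

**Lemma 1.** *(a) Every trigger satisfies $d_\pi(h)+\lambda r_\pi\ge\Lambda(h,\lambda)$. For every $\eta>0$ and every sufficiently long period, some trigger with $\mathbb E\nu_\pi^2<\infty$ comes within $\eta$ of this bound.*

*(b) For all $h,g$ and all $T,\varepsilon>0$,*

$$\Lambda(h,\lambda)\le(1+\varepsilon)\Lambda(g,\lambda)+(1+\varepsilon^{-1})\int_0^T|h-g|^2ds+\frac\lambda T. \tag{15}$$

**Proof.** (a) On $\{\tau_j<T_\pi\}$, condition on the path up to $\tau_j$, and let $\tau=\min(\tau_{j+1},T_\pi)-\tau_j$. By the strong Markov property, $X^h_{\tau_j+t}$ is a known term plus a fresh copy of $X_t^h$. During this cycle, $\mathcal S_{\tau_j+t}$ adds only the fact that $\tau>t$. By (12), the distortion of the cycle plus $\lambda$ is at least $\Lambda$ times its conditional mean length. Summing over $j$ proves the bound.

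Conversely, repeat a nearly optimal $\tau$ in independent cycles. The renewal count has all moments, and Wald's identity gives $\mathbb E\nu_\pi\,\mathbb E\tau\le T_\pi+\sup\tau$. The total cost is at most $\mathbb E\nu_\pi$ times the numerator in (12). Divide by $T_\pi$ and let $T_\pi\to\infty$.

(b) Take a nearly optimal trigger for $g$ whose period is a multiple of $T$. Split the period into blocks of length $T$, and add an event at the start of each. Given the past, each block carries a trigger, to which we apply (a) with $h$. The process $X^h$ restarted in that block differs from $X^g$ by a known term and a term of second moment at most $\int_0^T|h-g|^2$. Extra information can only reduce the mean conditional variance of $X^g$. Use $|a+b|^2\le(1+\varepsilon)|a|^2+(1+\varepsilon^{-1})|b|^2$ and average over the blocks. ∎

Letting $T\to\infty$ in (15) shows that $\Lambda(\cdot,\lambda)$ is continuous on $L^2$. Hence $L(\cdot,f)$ is lower semicontinuous on $\mathbb H$.

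**Lemma 2.** *The supremum in (13) is attained at some $K_f$, and*

$$D(f)=\operatorname{tr}K_f(0)=\inf_{r_\mu<f}\ \max_K\Phi_\mu(K).$$

**Proof.** The pairs $(r_\mu,d_\mu(K))$ form a convex set that contains arbitrarily small rates. Lemma 1(a) and Lagrange duality give $L(K,f)=\inf_{r_\mu<f}d_\mu(K)$. By (6),

$$D(f)=\sup_K\inf_{r_\mu<f}\Phi_\mu(K).$$

Each $\Phi_\mu$ has weakly compact superlevel sets, so the supremum is finite and attained. Since $L$ is homogeneous of degree two in $K$, optimizing over multiples of $K_f$ gives $D(f)=\operatorname{tr}K_f(0)$.

Let $c>D(f)$. The weakly compact sets $\{\Phi_\mu\ge c\}$, for $r_\mu<f$, have empty intersection. So finitely many designs satisfy $\min_j\Phi_{\mu_j}(K)<c$ for all $K$. The set of vectors that are componentwise at most $(\Phi_{\mu_j}(K))_j$ for some $K$ is convex, and it misses the orthant where all components exceed $c$. A separating hyperplane yields convex weights $\alpha_j$ with $\sum_j\alpha_j\Phi_{\mu_j}\le c$. The design $\sum_j\alpha_j\mu_j$ shows that the infimum in the statement is at most $c$. The reverse inequality is immediate. ∎

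### 4.2 A Lower Bound for Every Protocol

Let $\mathcal O=\sigma(\rho,x(0),w)$, and let $\Pi_t$ be the ordered list of all broadcasts up to time $t$.

**Lemma 3.** *Given $(\mathcal O,\Pi_t)$, the paths $y_1,\dots,y_N$ are independent.*

**Proof.** They are independent given $\mathcal O$. Reveal the broadcasts one at a time. At each step, every $\sigma_i$ is a function of $y_i$ alone.

If node $i$ broadcasts next, at time $u\le t$, then $y_i$ is conditioned on its own time and message. Every other $y_j$ is conditioned on $\sigma_j>u$ when $j<i$, and on $\sigma_j\ge u$ when $j>i$. If there is no further broadcast by time $t$, every $y_j$ is conditioned on $\sigma_j>t$. In both cases a product law remains a product law. The procedure ends after finitely many steps almost surely. ∎

Let $(K,U)$ be supported in $[0,t_0]$. For $t\ge t_0$, define

$$X_i(t)=\int_0^t(C_iK(t-u))^\top dv_i(u),\qquad M(t)=\int_0^tU(t-u)^\top dw(u)-N^{-1/2}\sum_iX_i(t).$$

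Write $e_j=x-\hat x_j$ and $M_j(t)=\mathbb E[M(t)\mid\mathcal O,\Pi_t,y_j]$.

**Proposition 1.** *Every protocol with $\mathcal F\le f$ satisfies*

$$\mathcal E\ge2\operatorname{tr}K(0)-\|K\|^2+\Big(1-\frac1N\Big)L(K,f)+\limsup_{H\to\infty}\frac1{NH}\sum_j\int_{t_0}^H\mathbb E|e_j-M_j|^2dt. \tag{16}$$

*Consequently, Theorem 1(a) holds with $c_f=L(K_f,f)$.*

**Proof.** Assume $\mathcal E<\infty$, fix $t$, and write $M=M(t)$. Both $\mathbb E[x(u)M^\top]$ and $K(t-u)$ solve $\dot\phi=A\phi+BU(t-u)$ with $\phi(0)=0$, so they agree for $u\le t$. By (2), $\mathbb E[y_i(u)M^\top]=0$ for all $i$ and all $u\le t$. By joint Gaussianity, $M$ is independent of the seed and of all measurements up to $t$. Hence $\mathbb E[e_j^\top M]=\operatorname{tr}K(0)$.

Since $e_j$ is measurable with respect to $(\mathcal O,\Pi_t,y_j)$, we may replace $M$ by $M_j$ in this identity. Thus

$$\mathbb E|e_j|^2=2\operatorname{tr}K(0)-\mathbb E|M_j|^2+\mathbb E|e_j-M_j|^2 .$$

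Moreover $\mathbb E|M|^2=\|K\|^2$, so Lemma 3 gives

$$\mathbb E|M_j|^2=\|K\|^2-\frac1N\sum_{i\ne j}\mathbb E\operatorname{Var}(X_i(t)\mid\mathcal O,\Pi_t).$$

Now freeze $\mathcal O$ and all noises except $v_i$. The broadcast times of node $i$, together with time $0$, form a trigger for $v_i$ on $[0,H]$. The transcript $\Pi_t$ is $\mathcal S_t$-measurable: run the network up to the last broadcast of node $i$, then continue up to time $t$ with that node muted. If $\nu_i(H)$ counts the broadcasts of node $i$, Lemma 1(a) yields

$$\int_0^H\mathbb E\operatorname{Var}(X_i(t)\mid\mathcal O,\Pi_t)\,dt\ge H\Lambda(C_iK,\lambda)-\lambda(\mathbb E\nu_i(H)+1).$$

Average over $j$, let $H\to\infty$, and optimize over $\lambda$ to obtain (16). For the last claim, drop the final term in (16) and let $K\to K_f$, using lower semicontinuity. ∎

### 4.3 Networks That Attain the Bound

**Proposition 2.** *If $\beta(\mathcal G_N)\to0$, then $\limsup_N\mathcal E^*(\mathcal G_N,f)\le D(f)$.*

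**Proof.** Fix a design with $r_\mu<f$, and run the scheme of Section 3 with a backbone that attains (14). Then $Z_N\to Z$, so $A-PZ_N$ is Hurwitz for large $N$. The second moment matrix of $x(t)-\xi(t)$ tends to $P$ as $t\to\infty$ and then $N\to\infty$. The process $\tilde x=x-\bar x$ is Gaussian and independent of the seed. Its second moments are bounded uniformly in $t$ and in large $N$.

*Response of the triggers.* Fix a sweep time $t\ge T$. Let $\mathcal H$ be generated by $x(0)$, $w$ and all the $v_i$ up to time $t-T$. On $[t-T,t]$, the path $\tilde x$ is $\mathcal H$-measurable. Given $\mathcal H$, the increments of the $\tilde y_i$ on this window are therefore independent Wiener processes with deterministic drifts. Their Girsanov densities are

$$\ell_i=\exp\Big(\frac{I_i}{\sqrt N}-\frac{q_i}{2N}\Big),\qquad I_i=\int_{t-T}^t(C_i\tilde x)^\top d\tilde y_i,\qquad q_i=\int_{t-T}^t|C_i\tilde x|^2du .$$

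In what follows, $\mathbb E_0$ also averages over the trigger and the phase. We have

$$\mathbb E_0(\ell_i-1)^2=e^{q_i/N}-1,\qquad\mathbb E_0\Big(\ell_i-1-\frac{I_i}{\sqrt N}\Big)^2=e^{q_i/N}-1-\frac{q_i}N .$$

Since $q_i$ has a uniformly bounded exponential moment, these quantities have means $O(N^{-1})$ and $O(N^{-2})$.

Under $\mathbb E_0$, the variable $\hat z_i$ is a conditional expectation of a centered Gaussian vector, so it is centered and has a bounded fourth moment. The age $a$ in (10) is uniform over the period. By the definition of $R_i$, with $h=C_iK$,

$$\mathbb E_0[\hat z_iI_i]=\int_0^T((I-R_i)h)(s)^\top C_i\tilde x(t-s)\,ds,\qquad\mathbb E_0|\hat z_i|^2=\int_0^T\operatorname{tr}h^\top(I-R_i)h\,ds .$$

The Cauchy–Schwarz inequality and conditional independence now give, uniformly in $t$,

$$\mathbb E[\hat z\mid\mathcal H]=\int_0^T\Gamma(s)^\top\tilde x(t-s)\,ds+o_{L^2}(1),$$

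$$\mathbb E\operatorname{Var}(\hat z\mid\mathcal H)\le\|K\|^2-d_\mu(K)-\|K\|_T^2+o(1).$$

*Error at a sweep.* Put $\chi=x-x^t$ and $\zeta=\chi(t)-\int_0^T\Gamma(s)^\top\chi(t-s)\,ds$. By (11),

$$x(t)-\hat x(t)=\zeta-(\hat z-\mathbb E[\hat z\mid\mathcal H])+o_{L^2}(1),$$

and the first two terms are orthogonal. The process $\chi$ solves (1) on the window, so for some deterministic $\Theta$ and $U_1$,

$$\zeta=\Theta^\top\chi(t-T)+\int_{t-T}^tU_1(t-u)^\top dw(u).$$

To compute the limit of $\mathbb E|\zeta|^2$, we may take the second moment matrix of $\chi(t-T)$ to be $P$. On $[0,T]$, the function $K_1(s)=\mathbb E[\chi(t-s)\zeta^\top]$ then solves the kernel equation with input $U_1$, and $K_1(T)=P\Theta$. Extend it by $K_1(T+s)=K_*(s)\Theta$. Using (9),

$$\|K_1\|_T^2=\mathbb E|\zeta|^2=\operatorname{tr}K_1(0)-\int_0^T\operatorname{tr}\Gamma^\top K_1\,ds=\langle K,K_1\rangle_T .$$

Hence $\mathbb E|\zeta|^2\le\|K\|_T^2$. The limiting error at sweeps is therefore at most $\|K\|^2-d_\mu(K)=\max\Phi_\mu$.

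*Total error and frequency.* Prediction between sweeps adds $O(\Delta)$ to this bound. For fixed $\Delta$ and $J$, the uncovered nodes have bounded error, and their fraction tends to zero.

The same change of measure, applied over one period, shows that the mean number of events in that period converges to $\mathbb E\nu_\pi$, uniformly over periods. This step uses $\mathbb E\nu_\pi^2<\infty$. Consequently,

$$\mathcal F\le r_\mu+\frac{2\beta(\mathcal G_N)}\Delta+\frac1{J\Delta}+o(1).$$

Choose $\Delta$ small, then $J$ large enough that $r_\mu+1/(J\Delta)<f$, and let $N\to\infty$. Lemma 2 completes the proof. ∎

### 4.4 Necessity of a Small Backbone

We show that a nearly optimal protocol makes almost all nodes agree on fresh random information within any short time window. Few nodes transmit in such a window, and agreement forces them to form a backbone.

**Proposition 3.** *If $\beta(\mathcal G_N)\ge\varepsilon>0$ for all $N$ in the sequence, then $\liminf_N\mathcal E^*(\mathcal G_N,f)>D(f)$.*

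**Proof.** Otherwise, along a subsequence, there are protocols with $\mathcal F\le f$ and $\mathcal E\to D(f)$. Apply (16) with compactly supported kernels $K_N\to K_f$. Its last term must tend to zero. We can therefore choose $H=H_N\to\infty$ such that $K_N$ is supported in $[0,H/4]$, $\mathbb E\nu(H)\le2fNH$, and the average of $\mathbb E|e_j-M_j|^2$ over $j$ and over $[H/4,H]$ tends to zero.

Draw $t$ uniformly from $[H/2,H]$ and two nodes $j,k$ uniformly, all independently of everything else. Conditional laws below are taken at fixed $(t,j,k)$, and limits include the average over this triple. By Lemma 3, $\mathbb E|M_j-M_k|^2=O(1/N)$. Hence

$$\mathbb E|\hat x_j(t)-\hat x_k(t)|^2\to0. \tag{17}$$

*Step 1: the error is conditionally Gaussian.* Fix $s\in(0,1]$. Let $\mathcal I_u=\sigma(\rho,\Pi_u,y_k|_{[0,u]})$, and let $\Sigma$ be the symmetric part of $K_f(0)$. For $u\in\{t-s,t\}$ and $\theta\in\mathbb R^n$, put

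$$\phi(r)=\mathbb E[e^{\mathrm ir\theta^\top e_k(u)}\mid\mathcal I_u].$$

Given the seed and all measurements up to $u$, the pair $(x(u),M(u))$ is Gaussian, with $M(u)$ centered and cross-covariance $K_N(0)$. Gaussian integration by parts gives

$$\mathbb E[\theta^\top M(u)\,e^{\mathrm ir\theta^\top e_k(u)}\mid\mathcal I_u]=\mathrm ir\,\theta^\top K_N(0)\theta\,\phi(r).$$

On the left, $M$ can be replaced by $M_k$. Therefore

$$|\phi'(r)+r\,\theta^\top K_N(0)\theta\,\phi(r)|\le|\theta|\,\mathbb E[\,|e_k-M_k|\mid\mathcal I_u].$$

Gronwall's inequality yields

$$\mathbb E[e^{\mathrm i\theta^\top e_k(u)}\mid\mathcal I_u]\to e^{-\theta^\top\Sigma\theta/2}\quad\text{in }L^1. \tag{18}$$

In particular, $\Sigma\ge0$.

*Step 2: the estimate has a nonzero random increment.* Let $\psi(\theta)=\mathbb E[e^{\mathrm i\theta^\top\hat x_k(t)}\mid\mathcal I_{t-s}]$. Compute $\mathbb E[e^{\mathrm i\theta^\top x(t)}\mid\mathcal I_{t-s}]$ in two ways: from (18) at time $t$, and from (1) together with (18) at time $t-s$. Comparing absolute values gives

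$$|\psi(\theta)|\to e^{-\theta^\top\Xi_s\theta/2}\ \text{ in }L^1,\qquad\Xi_s=\int_0^se^{Ar}(A\Sigma+\Sigma A^\top+BB^\top)e^{A^\top r}dr. \tag{19}$$

Thus $\Xi_s\ge0$. We claim that $\Xi_s\ne0$ for all small $s>0$.

If not, then $A\Sigma+\Sigma A^\top+BB^\top=0$. By controllability and $\Sigma\ge0$, the matrix $A$ is Hurwitz, and (3) gives

$$\Sigma-P=\int_0^\infty e^{Ar}PZPe^{A^\top r}dr>0.$$

On a complete graph, let all nodes broadcast their data every $1/f$ time units and predict from the centralized filter. For every $N$, the resulting error is

$$\operatorname{tr}\Sigma-f\int_0^{1/f}\operatorname{tr}\big(e^{Ar}(\Sigma-P)e^{A^\top r}\big)dr<\operatorname{tr}\Sigma=D(f).$$

This contradicts Theorem 1(a) and proves the claim.

*Step 3: resampling the noise changes the estimate.* Let $y'$ be a conditionally independent copy of $y=(y_i)_i$ given $\mathcal O\vee\mathcal I_{t-s}$. Denote the estimates in the corresponding execution by $\hat x_i'$.

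Let $\iota(u)$ be the mutual information between $(x(0),w)$ and $\mathcal I_u$. By the theorem of Duncan (1970), the mutual information between a signal and its observation in standard white noise is half the integrated causal mean-square error of the signal. Thus

$$\iota(H)\le\frac12\int_0^H\operatorname{tr}ZP(u)\,du\le c_0H,$$

where $P(u)$ is the centralized covariance and $c_0$ does not depend on $N$. Since $\iota$ is nondecreasing, the mean of $\iota(t)-\iota(t-s)$ is at most $2c_0s$.

Given $\mathcal I_{t-s}$, the variables $\hat x_k(t)$, $(x(0),w)$ and $\hat x'_k(t)$ form a Markov chain. So the conditional mutual information between the two estimates is at most $\iota(t)-\iota(t-s)$. By Pinsker's inequality, their joint law is within total variation $\sqrt{c_0s}$ of the law of two copies that are independent given $\mathcal I_{t-s}$.

The difference of such copies has characteristic function $\mathbb E|\psi(\theta)|^2$. By (19), it converges in law to a centered Gaussian vector of covariance $2\Xi_s$. Fix $s$ so small that $\Xi_s\ne0$, $\sqrt{c_0s}\le1/8$ and $32fs/\varepsilon\le1/4$. The Gaussian limit has no atom at zero, so for some $\eta>0$,

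$$\liminf_N\mathbb P(|\hat x_k(t)-\hat x_k'(t)|>\eta)\ge3/4. \tag{20}$$

*Step 4: clusters.* Let $\mathcal A$ be the set of nodes that broadcast during $(t-s,t]$ in at least one of the two executions. Then $\mathbb E|\mathcal A|\le8fsN$, so $|\mathcal A|\le\varepsilon N/4$ with probability at least $3/4$.

Keep only the edges with an endpoint in $\mathcal A$, and let $S$ be the component of $k$. Either $S=\{k\}$ or $S=\mathcal N[S\cap\mathcal A]$. In the second case, the nodes of $S\cap\mathcal A$ are linked by steps of length at most two, so they lie in a connected set of size at most $2|\mathcal A|$. Then (14) gives $\varepsilon N\le2|\mathcal A|+N-|S|$. In both cases, $|\mathcal A|\le\varepsilon N/4$ implies $N-|S|\ge\varepsilon N/2$. Since $j$ is independent and uniform, (20) gives

$$\liminf_N\mathbb P(j\notin S,\ |\hat x_k(t)-\hat x_k'(t)|>\eta)\ge\varepsilon/4. \tag{21}$$

*Step 5: swapping.* Given $\mathcal O\vee\mathcal I_{t-s}$, the paths $y_i$ are independent by Lemma 3. Exchanging $y_i$ and $y_i'$ for all $i$ in a fixed set $S_0$ therefore preserves the conditional law of $(y,y')$. In particular, it almost surely preserves the transcript up to $t-s$.

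On the event $\{S=S_0\}$, no message crosses the boundary of $S_0$ during $(t-s,t]$ in either execution. The next broadcast on each side of this boundary depends only on the paths and records on that side. By induction on the broadcasts, the exchange swaps the two evolutions inside $S_0$ and leaves those outside unchanged. It thus preserves $\mathcal A$ and the event $\{S=S_0\}$. It also swaps $\hat x_k(t)$ with $\hat x_k'(t)$, and it fixes $\hat x_j(t)$ when $j\notin S_0$. Summing over $S_0$,

$$\mathbb P(j\notin S,\ |\hat x_k'(t)-\hat x_j(t)|>\eta/2)=\mathbb P(j\notin S,\ |\hat x_k(t)-\hat x_j(t)|>\eta/2).$$

Both sides tend to zero by (17). By the triangle inequality, this contradicts (21). ∎

### 4.5 Comparison with Time-Triggered Communication

The ellipsoidal rule in the next lemma is known (Henningsson, 2012). We include a proof because (12) also allows the receiver to draw conclusions from silence.

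**Lemma 4.** *Let $h$ be constant, let $Q=hh^\top$, and let $S\ge0$ solve $4S^2+2S\operatorname{tr}S=Q$. Then $\Lambda(h,\lambda)=2\sqrt\lambda\operatorname{tr}S$.*

**Proof.** We may assume that $Q$ is nonzero and diagonal. Put $c=2\sqrt\lambda\operatorname{tr}S$ and $|z|_Q^2=z^\top Qz$. The function $W(z)=(\sqrt\lambda-z^\top Sz)_+^2$ has a Lipschitz gradient. It satisfies $\frac12\operatorname{tr}\nabla^2W+c-|z|_Q^2\le0$ almost everywhere, with equality on $\{z^\top Sz<\sqrt\lambda\}$. For $m\equiv0$ and bounded $\tau$, Itô's formula gives

$$\mathbb E\int_0^\tau\big(c-|v(t)-m(t)|_Q^2\big)dt\le\lambda. \tag{22}$$

Truncations of the exit time from that set approach equality, so $\Lambda\le c$.

For the reverse inequality we need (22) with $m(t)=\mathbb E[v(t)\mid\tau>t]$. By approximation in $L^2(\mathbb P(\tau>t)dt)$, it suffices to treat continuous deterministic $m$. Replace the integral by its left Riemann sum with step $\delta$, which converges in $L^1$ as $\delta\to0$. By dynamic programming, the mean of this sum is at most $V_0(0)$, where

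$$V_j(z)=\Big(\delta\big(c-|z-m(j\delta)|_Q^2\big)+\mathbb EV_{j+1}(z+v(\delta))\Big)_+$$

and $V_j=0$ for $j\delta\ge\sup\tau$. These functions are bounded and continuous.

Define $\tilde V_j$ in the same way, with the first coordinate of $m$ set to zero. By backward induction, $\tilde V_j$ is even in $z_1$ and nonincreasing in $|z_1|$. We claim that, for every value of the other coordinates and every bounded Borel set $E\subset\mathbb R$,

$$\int_EV_j\,dz_1\le\int_{E^*}\tilde V_j\,dz_1, \tag{23}$$

where $E^*$ is the centered interval of the same measure.

Suppose that (23) holds for $j+1$. Let $g$ be the centered normal density of variance $\delta$, and let a star denote symmetric decreasing rearrangement. Then

$$\int(g*1_E)V_{j+1}\,dz_1\le\int(g*1_E)^*\tilde V_{j+1}\,dz_1\le\int(g*1_{E^*})\tilde V_{j+1}\,dz_1 .$$

The first inequality applies (23) to the level sets of $g*1_E$. The second follows by decomposing $\tilde V_{j+1}$ into its level sets, which are centered intervals, and using Riesz's inequality $\int_{E_1}g*1_E\le\int_{E_1^*}g*1_{E^*}$ (Lieb and Loss, 2001, Chapter 3).

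Averaging over the other coordinates of $v(\delta)$ preserves this comparison, and the quadratic term satisfies it as well. Apply both comparisons to $E\cap\{V_j>0\}$ and use $\tilde V_j\ge0$. This proves (23) for $j$.

Shrinking $E$ to the origin gives $V_0(0)\le\tilde V_0(0)$. After repeating the argument for each coordinate, we may take $m\equiv0$. In that case (22) gives $V_0(0)\le\lambda+O(\delta)$. Let $\delta\to0$. ∎

**Proof of Theorem 2.** Lemmas 1–2 and Propositions 1–2 hold with the same proofs when all triggers are deterministic. Indeed, the event times of a time-triggered protocol are deterministic given $\mathcal O$, and deterministic triggers make the scheme of Section 3 time-triggered. This proves the first claim.

*High frequency.* Let $f>1$ and $T=f^{-1/2}$. By (5), for a constant $c$ independent of $f$ and $K$,

$$\int_0^T|C_iK-C_iP|^2ds\le c\,(T\|K-K_*\|^2+T^3).$$

Use (15) with $h=C_iK$ and $g=C_iP$, apply Lemma 4, and optimize over $\lambda$. This gives

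$$L(K,f)\le\frac{(1+\varepsilon)^2\gamma^2}{f-\sqrt f}+c_\varepsilon\big(f^{-1/2}\|K-K_*\|^2+f^{-3/2}\big).$$

For large $f$, the penalty in (13) absorbs the term in $\|K-K_*\|^2$. Hence $\limsup f(D(f)-\operatorname{tr}P)\le\gamma^2$.

Next use (15) with $h=C_iP$, $g=C_iK_*$ and $\lambda=\gamma^2/f^2$. Here $\gamma>0$, since $P>0$ and $Z\ne0$. We obtain

$$D(f)-\operatorname{tr}P\ge L(K_*,f)\ge\Big(\frac2{1+\varepsilon}-1\Big)\frac{\gamma^2}f-O(f^{-3/2}),$$

which proves the asymptotic formula. Since $D$ is nonincreasing, $D(f)>\operatorname{tr}P$ for all $f$.

For constant $h$ we have $\Lambda_{\rm tt}(h,\lambda)=2\sqrt{\lambda\operatorname{tr}Q/2}$, and the same argument gives the formula for $D_{\rm tt}$. The bounds on the ratio follow from $\operatorname{tr}Q_i/2=(\operatorname{tr}S_i)^2+2\operatorname{tr}S_i^2$ and $(\operatorname{tr}S_i)^2/p\le\operatorname{tr}S_i^2\le(\operatorname{tr}S_i)^2$.

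*Strict inequality.* We first show that $\Lambda(h,\lambda)<\Lambda_{\rm tt}(h,\lambda)$ for every nonzero $h\in L^2$. Write $c=\Lambda_{\rm tt}(h,\lambda)$. The deterministic ratio in (12) tends to infinity as $\tau\to0$ and to $\|h\|_{L^2}^2$ as $\tau\to\infty$. Hence $0<c\le\|h\|_{L^2}^2$.

If $c<\|h\|_{L^2}^2$, the deterministic optimum is attained at some $t_0$. Stop at $t_0+\delta$ when $|X_{t_0}^h|^2<c/2$, and at $t_0$ otherwise. Mean-square continuity gives $\mathbb E\int_0^\tau(c-|X_t^h|^2)dt>\lambda$ for small $\delta$, so $\Lambda<c$.

If $c=\|h\|_{L^2}^2$, consider the standard normal variables

$$Y_j=\int_0^T\varphi(u)^\top dv((j-1)T+u),\qquad j\ge1,$$

where $\varphi$ has unit norm in $L^2[0,T]$. Since $h\ne0$, we can choose $T$ and $\varphi$ so that

$$\kappa=\int_0^T|\mathbb E[X^h_{jT+a}Y_j]|^2da>0 .$$

This number does not depend on $j$. Trigger at time $jT$ exactly when $|Y_j|>b$. Throughout the following block, $Y_j1_{\{|Y_j|>b\}}$ is $\mathcal S_t$-measurable. Projecting $X_t^h$ onto it removes variance at least $|\mathbb E[X_t^hY_j]|^2b^2\,\mathbb P(|Y_j|>b)$. Lemma 1(a), with period tending to infinity, gives

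$$\Lambda(h,\lambda)\le c-\frac{\kappa b^2-\lambda}T\,\mathbb P(|Y_1|>b)<c\qquad\text{for }b^2>\lambda/\kappa .$$

Finally, $D(f)>\operatorname{tr}P$ implies $L(K_f,f)>0$, so $C_iK_f\ne0$ for some type. For $h\in L^2$, the function $\Lambda(h,\cdot)$ is concave and bounded, and it tends to zero as $\lambda\to0$. The supremum defining $L(K_f,f)$ is therefore attained at some $\lambda>0$. Hence $L(K_f,f)<L_{\rm tt}(K_f,f)$, and $D(f)<D_{\rm tt}(f)$. ∎

## 5. A Tracking Example

Take the planar model used by Perez-Salesa et al. (2023), in which each coordinate is a double integrator driven by unit white noise. Suppose that the sensors measure position, with total information $z$ per coordinate. For each coordinate, (3) gives the block

$$\begin{bmatrix}\sqrt2\,z^{-3/4}&z^{-1/2}\\ z^{-1/2}&\sqrt2\,z^{-1/4}\end{bmatrix}$$

of $P$. Put $q=1+2z^{-1/2}$. Theorem 2 gives the following excess errors over the centralized filter, to leading order as $f\to\infty$.

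| Sensors | $Q_i$ | Best protocol | Best time-triggered protocol |
|---|---|---|---|
| Each measures both coordinates | $qI_2$ | $q/(2f)$ | $q/f$ |
| Half measure each coordinate | $2q$ | $q/(3f)$ | $q/f$ |

The two deployments have the same centralized error and the same leading time-triggered excess. With optimal event triggering, the second needs one third fewer transmissions for the same small excess error.

## 6. Conclusions

We have determined the optimal curve of mean-square error against communication frequency for linear Gaussian plants observed by many weak sensors, and we have characterized the graphs that attain it. On these graphs, adding up locally triggered statistics and estimating linearly loses nothing in the limit, provided that the filter accounts for the response of the triggers. The deciding property of the graph is the existence of a small connected backbone.

The lower bound holds for every finite network, while attainability is asymptotic and uses instantaneous messages of unrestricted content. Formula (13) is variational, and we have evaluated it in closed form only at high frequency. For bounded-degree graphs we have proved a strict loss, but its size remains open.
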